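# A randomized backward stable method for nonlinear programming and the accuracy limits of non-scaled stopping criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

Many solvers divide the Karush-Kuhn-Tucker (KKT) residual by the size of the multipliers before testing it. We determine the accuracy attainable with and without this scaling when the values, gradients and Hessians of the objective and constraints carry arbitrary errors of small size $u$. We assume bounded, Lipschitz first and second derivatives and a bounded objective near a level set of the infeasibility, and exact arithmetic inside the algorithm.

Without any constraint qualification, a randomized method with a scaled second-order criterion is backward stable. After $O(u^{-3})$ expected evaluations it returns an exact strict local minimizer of an $O(u)$-perturbed problem, or an infeasible strict local minimizer of that problem's infeasibility. The second outcome cannot occur from a feasible start. The constant in the perturbation depends only on the number of constraints, and grows like the square root of its logarithm.

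For the non-scaled criterion, with a feasible start and an objective bounded below, the best worst-case tolerance over all algorithms has order $\sqrt u$. For fixed constraints with a bounded infeasibility level set, tolerance $O(u)$ is attainable uniformly over smooth 1-Lipschitz objectives, with an objective increase of at most $O(u)$, if and only if the error bound condition holds. Finally, with fixed safeguards and $u\to0$, the safeguarded augmented Lagrangian multiplier formula cannot guarantee a tolerance of order below $u^{1/2}$ with scaling, or below $u^{1/3}$ without it.

**Keywords:** Nonlinear optimization, Scaled stopping criteria, Backward stability, Noisy evaluations, Error bounds.

## 1 Introduction

We study the problem

$$\text{Minimize } f(x)\quad\text{s.t.}\quad h_i(x)=0,\ i=1,\dots,m,\qquad g_j(x)\le 0,\ j=1,\dots,p, \tag{NLP}$$

with twice continuously differentiable functions on $\mathbb R^n$. Put $c_0=f$, and list the functions $h_i,-h_i,g_j$ as $c_1,\dots,c_q$, where $q=2m+p\ge1$. The infeasibility and the feasible set are

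$$v(x)=\max\{0,c_1(x),\dots,c_q(x)\},\qquad F=\{x\mid v(x)=0\}.$$

A *multiplier vector* is a $\mu\in\mathbb R^q_+$ that is never positive on both $h_i$ and $-h_i$. We write $\mathcal L(x,\mu)=f(x)+\sum_{j\ge1}\mu_jc_j(x)$ and $\delta=1+\|\mu\|_1$.

**Definition 1.** *A pair $(x,\mu)$ satisfies the* non-scaled criterion *with tolerance $\varepsilon$ if*

$$\|\nabla\mathcal L(x,\mu)\|\le\varepsilon\qquad\text{and}\qquad \max_{j\ge1}|\min\{-c_j(x),\mu_j\}|\le\varepsilon .$$

*It satisfies the* scaled criterion *if this holds with the first bound replaced by $\varepsilon\delta$.*

Up to the choice of norms, these are the criteria compared by Andreani, Haeser, Schuverdt, Secchin and Silva [5] for the safeguarded augmented Lagrangian method ALGENCAN [1]. They proved that scaling preserves convergence to KKT points under quasi-normality. They also found problems on which only the scaled version succeeds, and attributed this to numerical instability or ill-conditioning.

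Later work scaled the subproblems [9], weakened quasi-normality [4], and identified the error bound condition as the weakest constraint qualification (CQ) that keeps this method's multipliers bounded [3]. Evaluation counts for the two criteria are studied in [8, 11]. These analyses assume exact evaluations, so they do not decide whether the observed failures belong to the solver or to the criterion. We ask what *any* algorithm can achieve from inexact evaluations.

**Definition 2.** *A* $u$-oracle *answers a query $x$ with numbers $\tilde c_j$, vectors $a_j$ and symmetric matrices $H_j$ such that*

$$|\tilde c_j-c_j(x)|\le u,\qquad\|a_j-\nabla c_j(x)\|\le u,\qquad\|H_j-\nabla^2c_j(x)\|\le u,\qquad j=0,\dots,q.$$

*The data for $-h_i$ are the negatives of those for $h_i$. The errors may depend on the whole past of the run, but not on its future coin tosses.*

The algorithm's own arithmetic is exact. Given a starting point $x^0$, we use the following hypothesis.

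**Assumption A.** *Let $\Omega=\{x\mid v(x)\le v(x^0)+1\}$. There are $L,\Delta\ge1$ with the following properties. On every closed unit ball centered in $\Omega$, each $c_j$, $j\ge0$, has gradient and Hessian bounded by $L$ and an $L$-Lipschitz Hessian. Moreover, $v(x^0)\le\Delta$ and $\sup_\Omega f-\inf_\Omega f\le\Delta$.*

This holds, for example, if $\Omega$ is bounded and the Hessians are locally Lipschitz. With

$$\ell=2+\lceil\log_2(q+1)\rceil\ge3,$$

our results for small $u$ are as follows.

1. Under Assumption A and with no CQ, one can compute an exact strict local minimizer of an $O(u\sqrt\ell)$-perturbed problem. If the start is infeasible, the output may instead be an infeasible strict local minimizer of the perturbed infeasibility. The expected number of evaluations is $O(\sqrt\ell L^2\Delta u^{-3})$, independently of $n$ (Theorem 4).
2. No algorithm can guarantee the non-scaled criterion with tolerance $\sqrt u/10$. The order $\sqrt u$ is attained under Assumption A if $x^0$ is feasible and $f$ is bounded below (Theorem 5).
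3. For constraints with $\{v\le1\}$ bounded, the error bound condition is necessary and sufficient for some algorithm to reach non-scaled tolerance $O(u)$, in the uniform sense of Definition 7 (Theorem 6).
4. With fixed safeguards, the multiplier formula of ALGENCAN misses the optimal order for both criteria (Theorem 7).

Bounded noise in the constraints has been studied for sequential quadratic programming [7, 21, 22, 24] and interior-point methods [12]. The global guarantees in these works concern neighborhoods of first-order stationarity, and regularity plays a central role. For instance, [7] obtains approximate KKT points under linear independence, and otherwise may obtain only stationarity of the infeasibility. The analysis in [12] treats one barrier subproblem with Jacobians away from rank deficiency.

Without constraints, second-order guarantees for methods that accept steps by comparing noisy values involve the cube root of the value error [10]. Li and Wright [18] obtain accuracy proportional to the derivative errors by discarding function values and giving negative curvature steps a random sign; see also [6]. Theirs is the closest result to ours, and we use the same random signs.

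With constraints, values cannot be discarded, because they determine feasibility and the active set. Yet a negative curvature step gains only about $u^3$, far less than the error in one value. Our method therefore advances *predicted* values by Taylor's formula, and uses measured values only to monitor and reset the predictions. The random signs keep the predictions accurate to $O(u)$ for about $u^{-2}$ steps. This is just long enough for the accumulated gain to become measurable.

Related devices are residual replacement in Krylov methods [25] and the derivative-based line search test of [14]. Our outer loop uses the improvement function of Huard [17] in a two-phase scheme like that of [11].

Section 2 introduces the scaled second-order condition and its consequences. Section 3 shows how to reach it at the noise level. Section 4 treats the non-scaled criterion, and Section 5 concludes.

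**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, and $t_+=\max\{t,0\}$. Derivatives of $\mathcal L$ are taken in $x$. For a vector $z$, $\max z$ is its largest entry. Constants in $O(\cdot)$ are absolute in the theorems.

## 2 The scaled second-order condition

We first state a condition for a family of functions, so that it covers both optimality and local infeasibility.

**Definition 3.** *Let $y_j>0$, $j\in A$, be weights with sum one. A point $x$ is* $\varepsilon$-critical *for $(\varphi_j)_{j\in A}$ with weights $y$ if*

$$\Big\|\sum_{j\in A}y_j\nabla\varphi_j(x)\Big\|\le2\varepsilon, \tag{1a}$$

$$\sum_{j\in A}y_j\,d^T\nabla^2\varphi_j(x)d\ \ge\ -2\varepsilon\|d\|^2-\frac{90\ell}{\varepsilon}\,\omega(d)^2\qquad\text{for all }d\in\mathbb R^n, \tag{1b}$$

*where $\omega(d)=\max_{i,j\in A}|(\nabla\varphi_i(x)-\nabla\varphi_j(x))^Td|$.*

The last term vanishes in directions along which all the functions have the same slope. Adding constants to the $\varphi_j$ does not affect the definition.

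**Definition 4.** *A pair $(x,\mu)$ with $\mu\in\mathbb R^q_+$ is an* $\varepsilon$-solution *of* (NLP) *if*

$$v(x)\le31\varepsilon,\qquad c_j(x)\ge\varepsilon\ \text{ whenever }\mu_j>0, \tag{2}$$

*and $x$ is $\varepsilon$-critical for $(c_j)_{j\in A}$, where $A=\{0\}\cup\{j\mid\mu_j>0\}$, with weights $y_0=1/\delta$ and $y_j=\mu_j/\delta$.*

*A point $x$ is* $\varepsilon$-locally infeasible *if it is $\varepsilon$-critical for $(c_j)_{j\in A}$, for some weights and some nonempty $A\subset\{1,\dots,q\}$ on which $c_j(x)\ge\max\{\varepsilon,v(x)-30\varepsilon\}$.*

By (2), $\mu$ is a multiplier vector, and an $\varepsilon$-solution satisfies the scaled criterion with tolerance $31\varepsilon$. Condition (2) is a quantitative form of the sign control in the positive approximate KKT conditions of [2, 5]. It requires every constraint with a positive multiplier to be violated by a fixed fraction of the largest violation.

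**Definition 5.** *An* $\eta$-perturbation *of* (NLP) *at $x$ adds to each of $f,h_i,g_j$ a polynomial of degree at most two whose value, gradient and Hessian at $x$ have norm at most $\eta$.*

An exact KKT pair $(x,\mu)$ of an $\eta$-perturbation at $x$ satisfies the scaled criterion for (NLP) with tolerance $\eta$. Thus scaling arises naturally from backward error analysis; see [15] for this principle and [13] for bound constraints. The next theorem is a second-order converse.

**Theorem 1.** *(a) If $(x,\mu)$ is an $\varepsilon$-solution, then there is a $32\varepsilon$-perturbation at $x$ for which $(x,\mu)$ is a KKT pair satisfying strict complementarity and the second-order sufficient condition. In particular, $x$ is a strict local minimizer of the perturbed problem.*

*(b) If $x$ is $\varepsilon$-locally infeasible, then there is a $32\varepsilon$-perturbation at $x$ whose infeasibility has a positive strict local minimum at $x$.*

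*Proof.* In both cases, let $G=\sum_{j\in A}y_j\nabla c_j(x)$ and

$$Q(x')=-G^T(x'-x)+\tfrac32\varepsilon\|x'-x\|^2 .$$

For $j\in A$ we will take $\hat c_j=c_j+Q+\text{constant}$. The set $A$ contains at most one of $\pm h_i$, so this consistently defines the perturbation of $h_i$. We have $\sum_Ay_j\nabla\hat c_j(x)=0$. If $\nabla\hat c_j(x)^Td=0$ for all $j\in A$, then $\omega(d)=0$, and (1b) gives

$$\sum_{j\in A}y_j\,d^T\nabla^2\hat c_j(x)d\ge\varepsilon\|d\|^2. \tag{3}$$

(a) Take $\hat f=f+Q$ and $\hat c_j=c_j+Q-c_j(x)$ for $j\in A\setminus\{0\}$. Replace each remaining equality function by $h_i-h_i(x)$ and each remaining inequality function by $g_j-g_j(x)_+-\varepsilon$. By (1a) and (2), this is a $32\varepsilon$-perturbation, and $(x,\mu)$ is a KKT pair with strict complementarity.

A direction orthogonal to the active constraint gradients is also orthogonal to $\nabla\hat f(x)$. Hence (3) gives the second-order sufficient condition. This implies strict local minimality without any CQ [20, Theorem 12.6].

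(b) Choose the constants so that $\hat c_j(x)=v(x)+\varepsilon$ for $j\in A$. They are at most $31\varepsilon$ in absolute value. Leave the remaining equality and inequality functions unchanged. Near $x$, the perturbed infeasibility equals $\max_{j\in A}\hat c_j$.

Consider minimizing $t$ subject to $\hat c_j\le t$, $j\in A$. The point $(x,v(x)+\varepsilon)$ is a KKT point with positive multipliers $y$. Its critical directions $(d,t')$ satisfy $\nabla\hat c_j(x)^Td=t'=0$ for $j\in A$. By (3), it is a strict local minimizer, which proves the claim. □

The Mangasarian-Fromovitz CQ can fail at points far from any solution, and such points have arbitrarily small first-order backward error. Condition (2) protects against these false stops whenever an error bound holds.

**Definition 6.** *The constraints satisfy the* error bound condition *if $F\ne\emptyset$ and there are $\kappa,v_0>0$ such that $\operatorname{dist}(x,F)\le\kappa v(x)$ whenever $v(x)\le v_0$.*

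If $\{v\le1\}$ is bounded and $F\neq\emptyset$, compactness shows that this is equivalent to a local error bound at every feasible point. Quasi-normality implies the local error bound [19].

**Theorem 2.** *Suppose that the error bound condition holds and that the constraint Hessians are bounded by $L_c$ within distance one of $F$. There is $\varepsilon_0>0$, depending only on $\kappa,v_0,L_c$, such that every $\varepsilon$-solution with $\varepsilon\le\varepsilon_0$ satisfies*

$$\delta\le\delta_*:=2+124\kappa\|\nabla f(x)\|.$$

*Consequently, $\|\nabla\mathcal L(x,\mu)\|\le2\delta_*\varepsilon$. Moreover,*

$$d^T\nabla^2\mathcal L(x,\mu)d\ge-(2\delta_*+360\ell\delta_*^3)\,\varepsilon\|d\|^2$$

*for every $d$ orthogonal to all $\nabla c_j(x)$ with $\mu_j>0$.*

*Proof.* Choose $\varepsilon_0$ so that $31\varepsilon_0\le v_0$, $248\kappa\varepsilon_0\le1$ and $(31\kappa)^2L_c\varepsilon_0\le1$. Let $\bar x$ be a point of $F$ nearest to $x$. Then $\|x-\bar x\|\le31\kappa\varepsilon\le1$. If $\mu_j>0$, Taylor's formula and (2) give

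$$\nabla c_j(x)^T(x-\bar x)\ge c_j(x)-c_j(\bar x)-\tfrac12L_c\|x-\bar x\|^2\ge\varepsilon/2.$$

Multiply by $\mu_j$, sum, and use (1a):

$$\tfrac12\varepsilon(\delta-1)\le(\|\nabla f(x)\|+2\varepsilon\delta)\,31\kappa\varepsilon .$$

Thus $\delta-1\le62\kappa\|\nabla f(x)\|+\delta/2$, which gives $\delta\le\delta_*$. The gradient bound follows from (1a). For $d$ as in the statement,

$$\omega(d)\le|\nabla f(x)^Td|=|\nabla\mathcal L(x,\mu)^Td|\le2\varepsilon\delta\|d\|.$$

Insert this into (1b) and multiply by $\delta$. □

## 3 A backward stable method with a scaled stopping criterion

The method repeatedly tries to lower the maximum of finitely many functions. It needs a smooth approximation of the maximum that gives zero weight to entries well below the largest one, and whose curvature grows only logarithmically with $q$. We use the power smoothing associated with Tsallis entropy, whose weights are the "entmax" weights of [23].

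Fix $\varepsilon>0$ and a nonempty $J\subset\{0,\dots,q\}$. For $z\in\mathbb R^J$, define

$$P(z)=\min_{t\in\mathbb R}\Big\{t+\frac\varepsilon\ell\sum_{j\in J}\Big(\frac{z_j-t}{\varepsilon}\Big)_+^{\ell}\Big\}.$$

The minimizer is the unique $t$ for which the numbers $e_j=(z_j-t)/\varepsilon$ satisfy $\sum_j(e_j)_+^{\ell-1}=1$. It lies in $[\max z-\varepsilon,\max z)$. Put

$$y_j=(e_j)_+^{\ell-1},\qquad w_j=\frac{2\ell}{\varepsilon}\Big(e_j+\frac1\ell\Big)_+^{\ell-2},\qquad W=\frac{45\ell}{\varepsilon}. \tag{4}$$

**Lemma 1.** *We have $|P(z)-\max z|\le\varepsilon$ and $\sum_jw_j\le W$. If $y_j>0$ then $w_j>0$, and if $w_j>0$ then $z_j\ge\max z-2\varepsilon$. If $\zeta\in\mathbb R^J$ and $\beta\in\mathbb R$ satisfy $|\zeta_j-\beta|\le\varepsilon/\ell$ for all $j$, then*

$$P(z+\zeta)\le P(z)+\sum_jy_j\zeta_j+\frac14\sum_jw_j(\zeta_j-\beta)^2. \tag{5}$$

*Proof.* Since $e_j\le1$, we have $t\le P(z)\le t+\varepsilon/\ell$. The location of $t$ gives the bound on $P$ and the statements about supports.

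If $e_j\le1/2$, then $(e_j+1/\ell)_+^{\ell-2}\le \mathrm e^2\,2^{-(\ell-2)}\le \mathrm e^2/(q+1)$. If $e_j>1/2$, the same quantity is at most $\mathrm e^2e_j^{\ell-2}\le2\mathrm e^2y_j$. Hence $\sum_jw_j\le6\mathrm e^2\ell/\varepsilon\le W$.

For (5), use $t+\beta$ as a trial value in the definition of $P(z+\zeta)$. Then apply Taylor's formula to $s\mapsto s_+^\ell/\ell$, whose second derivative $(\ell-1)s_+^{\ell-2}$ is nondecreasing, and use $\sum_jy_j=1$. □

---

**Algorithm 1** Descent or certificate

*Input:* a tolerance $\varepsilon$; an oracle for functions $\varphi_j$, $j\in J$; a point $\bar x$; stored oracle values $\bar z$ at $\bar x$, with $\max\bar z=0$. Set $r=1$.

**Step 1 (Start an attempt).** Set $k=0$, $x_0=\bar x$, $z_0=\bar z$ and $N=64/r^2$.

**Step 2 (Evaluate and monitor).** Query $x_k$, obtaining values $\tilde\varphi_j$, gradients $a_j$ and Hessians $H_j$. If $\max\tilde\varphi\le-\varepsilon$, return $x_k$ and its values as a *descent point*. Otherwise, if

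$$\|\tilde\varphi-z_k\|_\infty>\varepsilon,\quad\text{or}\quad\max z_k>22\varepsilon,\quad\text{or}\quad k=N,$$

abandon the attempt, halve $r$ and go to Step 1.

**Step 3 (Stopping criterion).** Compute $y,w$ from (4) at $z_k$, and set

$$\bar a=\sum_jy_ja_j,\qquad M=\sum_jy_jH_j+\sum_jw_j(a_j-\bar a)(a_j-\bar a)^T.$$

If $\|\bar a\|\le\varepsilon$ and $M\succeq-\varepsilon I$, stop as follows. Let $A=\{j\mid w_j>0\}\cup(J\cap\{0\})$. Move $y$ toward the uniform weights on $A$ by a positive amount, small enough that $\sum y_ja_j$ and $\sum y_jH_j$ change by at most $\varepsilon/2$ in norm. Return $x_k$, $A$ and the new weights as a *certificate*.

**Step 4 (Choose a step).** If $\|\bar a\|>\varepsilon$, take the gradient step $s=-r^2\bar a/\|\bar a\|$. Otherwise, choose a unit vector $d$ with $d^TMd<-\varepsilon$, draw an independent uniform sign $\sigma$, and take the curvature step $s=\sigma rd$.

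**Step 5 (Predict the values).** Set

$$x_{k+1}=x_k+s,\qquad z_{k+1,j}=z_{k,j}+a_j^Ts+\tfrac12s^TH_js .$$

Increase $k$ by one and go to Step 2.

---

The weights are computed from the predictions $z_k$. Measured values could make them jump at every evaluation, however short the step.

We use the maximal Azuma-Hoeffding inequality [16]: if martingale differences satisfy $|\xi_i|\le b$, then for $a>0$,

$$\mathbb P\Big(\max_{k\le N}\sum_{i<k}\xi_i\ge a\Big)\le\exp\Big(-\frac{a^2}{2Nb^2}\Big). \tag{6}$$

**Theorem 3.** *Suppose that the oracle errors are at most $u$ and that $100u\sqrt\ell\le\varepsilon\le1$. Suppose that the $\varphi_j$ satisfy the derivative bounds of Assumption A on every closed unit ball centered in $\{\max_j\varphi_j\le24\varepsilon\}$. Then Algorithm 1 stops almost surely, after $O(\ell^2L^2/\varepsilon^2)$ expected queries. In every certificate $(x,A,y)$, the point $x$ is $\varepsilon$-critical for $(\varphi_j)_{j\in A}$ with weights $y$, and*

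$$\varphi_j(x)\le24\varepsilon\quad(j\in J),\qquad\varphi_j(x)\ge-6\varepsilon\quad(j\in A\setminus\{0\}). \tag{7}$$

*Proof. Validity of a certificate.* Whenever Step 3 is reached, we have $-2\varepsilon<\max z_k\le22\varepsilon$ and $|\varphi_j(x_k)-z_{k,j}|\le2\varepsilon$. With Lemma 1, this gives (7). It also shows that every step stays in a ball on which the derivative bounds hold.

For the returned weights, the left side of (1a) is at most $\varepsilon+\varepsilon/2+u\le2\varepsilon$. If $\|d\|=1$ and $w_j>0$, then $|(a_j-\bar a)^Td|\le\omega(d)+2u$, because $\bar a$ is a convex combination of the $a_i$, $i\in A$. Hence the left side of (1b) is at least

$$-\tfrac32\varepsilon-u-W\big(2\omega(d)^2+8u^2\big).$$

Since $u\le\varepsilon/100$ and $8Wu^2\le0.036\,\varepsilon$, inequality (1b) follows.

*Progress of the predictions.* Fix an attempt with

$$r\le r_*:=\frac{\varepsilon}{40\ell L},$$

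and condition on the history before it. We show that it is abandoned with probability at most $1/8$.

Whenever a step is taken, $\|a_j\|,\|H_j\|\le2L$. Apply (5) with $\zeta=z_{k+1}-z_k$ and $\beta=\bar a^Ts$. This is allowed because $|\zeta_j-\beta|\le4Lr+Lr^2\le\varepsilon/\ell$. Using

$$(\zeta_j-\beta)^2\le2\big((a_j-\bar a)^Ts\big)^2+2L^2\|s\|^4,$$

we get

$$P(z_{k+1})\le P(z_k)+\bar a^Ts+\tfrac12s^TMs+\tfrac12WL^2\|s\|^4. \tag{8}$$

Also $\|M\|\le2L+16WL^2\le18WL^2$ and $WL^2r^2\le\varepsilon/100$.

For a gradient step, $\bar a^Ts\le-\varepsilon r^2$, and the last two terms of (8) total at most $10WL^2r^4\le\varepsilon r^2/10$. For a curvature step, they total at most $-\varepsilon r^2/2+\varepsilon r^2/200$. Thus, in both cases,

$$P(z_{k+1})\le P(z_k)+\xi_k-\tfrac25\varepsilon r^2, \tag{9}$$

where $\xi_k=\bar a^Ts$ on curvature steps and $\xi_k=0$ on gradient steps.

*Cancellation.* Similarly, put $\xi_{k,j}=(\nabla\varphi_j(x_k)-a_j)^Ts$ on curvature steps and $\xi_{k,j}=0$ on gradient steps. Set all these variables to zero after the attempt ends. The sign $\sigma$ is drawn after the oracle has answered and $d$ has been chosen. Therefore $(\xi_k)$ and each $(\xi_{k,j})_k$ are martingale differences, bounded by $\varepsilon r$ and $ur$, respectively.

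Recall that $Nr^2=64$ and $|J|\le2^{\ell-2}$. By (6), the bounds

$$\sum_{i<k}\xi_i\le20\varepsilon,\qquad\Big|\sum_{i<k}\xi_{i,j}\Big|\le14u\sqrt\ell\qquad(k\le N,\ j\in J) \tag{10}$$

fail with probability at most

$$\mathrm e^{-400/128}+2^{\ell-1}\mathrm e^{-196\ell/128}\le\tfrac1{16}+2^{\ell-1}4^{-\ell}\le\tfrac18 .$$

*Accuracy of the predictions.* Suppose that (10) holds. In one step, $\varphi_j(x_k)-z_{k,j}$ changes by

$$(\nabla\varphi_j(x_k)-a_j)^Ts+\tfrac12s^T(\nabla^2\varphi_j(x_k)-H_j)s+R_j,\qquad|R_j|\le L\|s\|^3/6.$$

For either type of step, this differs from $\xi_{k,j}$ by at most $(3u/2+Lr/6)r^2$. The initial values and the current measurement each contribute a further error of at most $u$. So at every index $k\le N$ that is reached,

$$\|\tilde\varphi-z_k\|_\infty\le98u+14u\sqrt\ell+11Lr\le71u\sqrt\ell+\varepsilon/10<\varepsilon .$$

By (9), (10) and Lemma 1,

$$\max z_k\le22\varepsilon-\tfrac25\varepsilon kr^2 .$$

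Neither of the first two reasons for abandoning the attempt can therefore occur. If $k=N$ is reached, then $\max z_N\le-3.6\,\varepsilon$, and Step 2 returns a descent point. Hence the attempt is not abandoned when (10) holds.

*Cost.* An attempt uses at most $65/r^2$ queries. The attempts up to and including the first with $r\le r_*$ cost $O(r_*^{-2})$ in total. Each further attempt multiplies the cost bound by four and the probability of being reached by at most $1/8$. The expected total is $O(r_*^{-2})$. □

We now apply Algorithm 1 to (NLP).

---

**Algorithm 2** Backward stable method for (NLP)

*Input:* $x^0$ and $\varepsilon$. Set $\bar x=x^0$, query it, and store the values $\tilde c_j$.

**Step 1 (Choose the functions).** Let $V=\max_{j\ge1}\tilde c_j$.

- If $V>7\varepsilon$ (feasibility phase), take $J=\{1,\dots,q\}$ and $\varphi_j=c_j-V$.
- Otherwise (optimality phase), take $J=\{0,\dots,q\}$, $\varphi_0=f-\tilde c_0$ and $\varphi_j=c_j-7\varepsilon$ for $j\ge1$.

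**Step 2 (Descend).** Run Algorithm 1 from $\bar x$, with the correspondingly shifted stored values. If it returns a descent point, make that point $\bar x$, store the values $\tilde c_j$ just measured there, and go to Step 1.

**Step 3 (Output).** Let $(x,A,y)$ be the certificate. In the feasibility phase, return $x$. In the optimality phase, return $(x,\mu)$, where $\mu_j=y_j/y_0$ for $j\in A\setminus\{0\}$ and $\mu_j=0$ otherwise.

---

The method does not use $L$ or $\Delta$. The following is our main result.

**Theorem 4.** *Let Assumption A hold and let $100u\sqrt\ell\le\varepsilon\le1/32$. With any $u$-oracle, Algorithm 2 stops almost surely, after $O(\ell^2L^2\Delta/\varepsilon^3)$ expected queries. Its output is always an $\varepsilon$-solution or an $\varepsilon$-locally infeasible point. If $x^0$ is feasible, the output is an $\varepsilon$-solution and $f(x)\le f(x^0)+25\varepsilon$.*

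*In particular, for $\varepsilon=100u\sqrt\ell$, there is an $O(u\sqrt\ell)$-perturbation at $x$ for which $x$ is either a strict local minimizer or an infeasible strict local minimizer of the infeasibility.*

*Proof.* In both phases the shifted stored values have maximum zero. A descent in the feasibility phase lowers $V$ by at least $\varepsilon$. A descent in the optimality phase lowers $\tilde c_0$ by at least $\varepsilon$ and leaves $V\le6\varepsilon$, so that phase is never left.

The set $\{\max_j\varphi_j\le24\varepsilon\}$ is contained in $\{v\le v(x^0)+25\varepsilon\}$ in the first phase, and in $\{v\le31\varepsilon\}$ in the second. Both sets lie in $\Omega$, so Theorem 3 applies to each call, conditionally on the past.

Initially $V\le\Delta+u$. In the second phase all base points lie in $\Omega$, so their stored objective values lie in an interval of length $\Delta+2u$. There are thus $O(\Delta/\varepsilon)$ calls on every run, which gives the query bound.

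For a certificate in the first phase, (7) yields $v(x)\le V+24\varepsilon$ and $c_j(x)\ge V-6\varepsilon>\varepsilon$ on $A$. Hence $x$ is $\varepsilon$-locally infeasible. In the second phase, (7) yields (2), so $(x,\mu)$ is an $\varepsilon$-solution.

If $x^0$ is feasible, the method starts in the second phase, and $f(x)\le\tilde c_0+24\varepsilon\le f(x^0)+25\varepsilon$. The last assertion follows from Theorem 1. □

The backward error bound does not involve $n$, $L$, $\Delta$ or the conditioning of the constraints. Its order in $u$ is optimal, as we show after Theorem 5.

Nor is knowledge of $u$ essential. The last oracle answer is exact for some $u$-perturbation at $x$, and the validity of a certificate depends only on that answer. Thus every output has backward error at most $32\varepsilon+u$, even if $\varepsilon$ was chosen too small. One may run the method successively with $\varepsilon=2^{-5},2^{-6},\dots$ and keep the latest output. If $0<100u\sqrt\ell\le2^{-5}$, that output has backward error $O(u\sqrt\ell)$ from some almost surely finite time onward.

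## 4 The non-scaled stopping criterion

Without a CQ, removing the scaling loses half of the attainable digits in the worst case.

**Theorem 5.** *(a) Let $0<u\le1/4$. For every randomized algorithm there are a problem and a $u$-oracle for which the output satisfies the non-scaled criterion with tolerance $\sqrt u/10$ with probability at most $1/3$. The problem has three variables, two equality constraints, a feasible start and $|f|\le1$. It satisfies Assumption A with $L=\Delta=2$.*

*(b) Let Assumption A hold, let $x^0$ be feasible, and suppose that $f\ge f(x^0)-\Delta$ on $\mathbb R^n$. Suppose that $0<\varepsilon:=100u\sqrt\ell\le10^{-5}/\Delta$. With any $u$-oracle, one can compute in $O(\ell^2L^2\sqrt\Delta\,\varepsilon^{-5/2})$ expected queries a pair satisfying the non-scaled criterion with tolerance $3\sqrt{\varepsilon\Delta}$. This pair also satisfies*

$$d^T\nabla^2\mathcal L(x,\mu)d\ge-2\sqrt{\varepsilon\Delta}\,\|d\|^2$$

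*for every $d$ orthogonal to all $\nabla c_j(x)$ with $\mu_j>0$.*

*Proof.* (a) Let $\theta$ be uniform on $[0,2\pi]$ and put

$$\psi_\theta(t)=\tfrac u2\big(\sin(t+\theta)-\sin\theta\big).$$

Starting at the origin, consider

$$\text{Minimize }\sin x_1\quad\text{s.t.}\quad\sqrt u\,x_1+\psi_\theta(x_2)\pm x_3=0. \tag{11}$$

The function $\psi_\theta$ and all its derivatives are bounded by $u$. The oracle may therefore answer as though $\psi_\theta$ were zero. The output is then independent of $\theta$, so $|\psi_\theta'(x_2)|<u/4$ with probability at most $1/3$.

Suppose that the output meets the criterion, and let $\lambda$ be the sum of the two signed equality multipliers. Averaging the constraints gives $|x_1|\le1/10+\sqrt u\le3/5$. The first component of $\nabla\mathcal L$ gives $|\cos x_1+\sqrt u\,\lambda|\le1/20$, so $|\lambda|\ge1/(2\sqrt u)$. The second gives $|\lambda\psi_\theta'(x_2)|\le\sqrt u/10$, so $|\psi_\theta'(x_2)|\le u/5$.

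The success probability, averaged over $\theta$, is therefore at most $1/3$. Some fixed $\theta$ has the same property.

(b) Put $\alpha=\sqrt{\varepsilon/\Delta}\le1/2$ and define

$$\chi_0=\alpha f,\qquad\chi_j=\alpha f+(1-\alpha)(c_j-61\varepsilon),\quad j\ge1.$$

These functions inherit the error bound $u$ of the oracle and the derivative bound $L$. Starting from $x^0$, repeatedly run Algorithm 1 on $\varphi_j=\chi_j-b$, where $b$ is the largest stored value of the $\chi_j$ at the base point. Move the base point after each descent, and stop at a certificate.

Each descent lowers $b$ by at least $\varepsilon$, and

$$\alpha f(x^0)-\alpha\Delta-u\le b\le\alpha f(x^0)+u .$$

So there are $O(\sqrt{\Delta/\varepsilon})$ calls. At any point with $\max_j\varphi_j\le24\varepsilon$, we have $(1-\alpha)(v-61\varepsilon)\le\alpha\Delta+25\varepsilon$. Hence

$$v\le111\varepsilon+2\sqrt{\varepsilon\Delta}\le3\sqrt{\varepsilon\Delta}\le1. \tag{12}$$

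Theorem 3 thus applies and gives the query bound.

For the final certificate, set $\mu_j=(1-\alpha)y_j/\alpha$ on $A\setminus\{0\}$ and $\mu_j=0$ elsewhere. If $\mu_j>0$, then (7) gives $\varphi_j(x)-\varphi_0(x)\ge-30\varepsilon$, so $c_j(x)\ge\varepsilon$. Thus $\mu$ is a multiplier vector, and (12) gives feasibility and complementarity within the stated tolerance.

Finally, $\sum_jy_j\varphi_j$ equals $\alpha\mathcal L(\cdot,\mu)$ up to a constant, and $\omega(d)=0$ for the stated directions. Divide (1a) and (1b) by $\alpha$. □

The same oracle, applied to minimizing $\psi_\theta(t)$ subject to the inactive constraint $-1\le0$, shows that no algorithm can guarantee a backward error below $u/4$ with probability greater than $1/3$. So the order $u$ in Theorem 4 is optimal. Note also that both constraint gradients in (11) have norm close to one. Normalizing each constraint does not remove the obstruction.

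We next characterize the constraints for which scaling is unnecessary. A fixed constraint system could be built into an algorithm, so we require success on all nearby systems. We also exclude outputs substantially worse than the starting point.

**Definition 7.** *The constraints $(h,g)$ are* stable without scaling *if there are $C,u_0>0$ and a randomized algorithm with the following property. Take any*

- *$u\in(0,u_0]$ and $x^0\in F$;*
- *$f\in C^\infty(\mathbb R^n)$ with $\|\nabla f\|\le1$ everywhere;*
- *constraints $(h',g')$ whose components differ from those of $(h,g)$ by at most $u$ everywhere, in value, gradient and Hessian.*

*Given $u$, $x^0$ and any $u$-oracle for $(f,h',g')$, the algorithm returns, with probability greater than $1/2$, a pair that satisfies the non-scaled criterion for $(f,h',g')$ with tolerance $Cu$ and has $f(x)\le f(x^0)+Cu$.*

**Theorem 6.** *Suppose that the constraints have locally Lipschitz Hessians, that $F\ne\emptyset$, and that $\{v\le1\}$ is bounded. Then they are stable without scaling if and only if they satisfy the error bound condition.*

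*Proof.* Assume the error bound. A $u$-oracle for $(f,h',g')$ is a $2u$-oracle for $(f,h,g)$, and the latter problem satisfies Assumption A. Run Algorithm 2 with $\varepsilon=200u\sqrt\ell$. For $u$ below a threshold independent of $f$, Theorems 4 and 2 give an $\varepsilon$-solution with $\delta\le2+124\kappa$ and $f(x)\le f(x^0)+25\varepsilon$. Passing to $(h',g')$ changes $\nabla\mathcal L$ by at most $u\delta$ and each constraint value by at most $u$. This proves stability.

Conversely, assume stability and let $R=\max\{1,\operatorname{diam}\{v\le1\}\}$. Take $\hat x\notin F$, a nearest point $x^0\in F$, and $D=\|\hat x-x^0\|$. The unique point of $F$ nearest to the midpoint $z=(\hat x+x^0)/2$ is $x^0$. Therefore

$$f(x)=\sqrt{\|x-z\|^2+D^2/4}$$

is an admissible objective whose unique minimizer on $F$ is $x^0$.

Let $\psi(x)=\sin((x_1-x_1^0)/R)$. For each $\sigma\in\{-1,1\}^{m+p}$, add $\sigma_iu\psi$ to the $i$th component of $(h,g)$. The exact data of $(f,h,g)$ form a $u$-oracle for all these problems. By averaging, some output $(x_u,\mu_u)$ succeeds for more than half of the sign vectors. For each $i$, it then succeeds for two vectors that differ only in position $i$. Subtracting their Lagrangian gradients gives

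$$2u\,|\lambda_i|\,\|\nabla\psi(x_u)\|\le2Cu,$$

where $\lambda_i$ is the signed multiplier of that constraint. For small $u$ we have $v(x_u)\le(C+1)u\le1$, so $\|\nabla\psi(x_u)\|\ge1/(2R)$. Hence

$$\|\mu_u\|_1\le K:=2RC(m+p).$$

Let $u\to0$ along a subsequence on which $(x_u,\mu_u)$ converges. The limit is a KKT pair $(x^*,\mu)$ of $(f,h,g)$ with $f(x^*)\le f(x^0)$, so $x^*=x^0$. Consequently,

$$\frac{\hat x-x^0}{\sqrt2D}=\sum_j\mu_j\nabla c_j(x^0),\qquad\mu_jc_j(x^0)=0,\qquad\|\mu\|_1\le K.$$

Let $L_c>0$ bound the constraint Hessians within distance one of $F$. If $D\le1$, multiplying by $\hat x-x^0$ and using Taylor's formula gives

$$D/\sqrt2\le Kv(\hat x)+\tfrac12KL_cD^2 .$$

Thus $D\le2Kv(\hat x)$ whenever $D\le\min\{1,1/(3KL_c)\}$. The constant $K$ does not depend on $\hat x$. By compactness, the restriction on $D$ holds whenever $v(\hat x)$ is sufficiently small. This is the error bound. □

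Theorem 6 complements [3], where the error bound is shown to be necessary for one method. Here it is necessary for every method.

We finally return to ALGENCAN. For equality constraints, its multiplier estimates have the form

$$\lambda=\bar\lambda+\rho\,\tilde h(x),\qquad\|\bar\lambda\|_\infty\le B,\quad\rho>0, \tag{13}$$

where $B\ge1$ is the safeguard. We assume that $\bar\lambda$ and $\rho$ are fixed before the query that supplies $\tilde h(x)$, as happens when each subproblem makes its own evaluations. The inner solver and the penalty rule are arbitrary.

**Theorem 7.** *Let $0<\varepsilon\le1/(72B)$. In each case below, there are a problem with two linear equality constraints, satisfying Assumption A with $L=\Delta=2$, and a $u$-oracle with exact derivatives, for which no pair generated by* (13) *meets the stated criterion with tolerance $\varepsilon$:*

*(a) the scaled criterion, if $\varepsilon<\sqrt u/5$;*

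*(b) the non-scaled criterion, if $\varepsilon<u^{1/3}/2$.*

*Proof.* Starting at the origin, minimize $\sin x_2$ subject to $x_1=0$ and $\gamma x_2=0$. The oracle errs only in the first constraint value. It reports $x_1\pm u$, with the sign chosen so that $|\lambda_1|\ge\rho u$. We have

$$\nabla\mathcal L=(\lambda_1,\ \cos x_2+\gamma\lambda_2).$$

Either criterion implies $|x_2|\le\varepsilon/\gamma$ and, by (13), $\rho\varepsilon\ge|\lambda_2|-B$.

(a) Take $\gamma=1/(8B)$. If the scaled criterion holds, then

$$\delta\le1+\varepsilon\delta+8B(1+\varepsilon\delta)\le9B+\delta/8.$$

So $\delta\le18B$ and $\varepsilon\delta\le1/4$. Since $\cos x_2\ge1/2$, we get $|\lambda_2|\ge2B$ and hence $\rho\ge B/\varepsilon$. Therefore $Bu/\varepsilon\le|\lambda_1|\le18B\varepsilon$. This gives $u\le18\varepsilon^2$, a contradiction.

(b) Take $\gamma=\varepsilon$. If the non-scaled criterion holds, then $\cos x_2\ge1/2$ and $|\lambda_2|\ge1/(4\varepsilon)$. Hence $\rho\ge1/(8\varepsilon^2)$. Together with $\rho u\le|\lambda_1|\le\varepsilon$, this gives $u\le8\varepsilon^3$, a contradiction. □

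In these examples, one constraint drives the penalty parameter up, and the penalty parameter amplifies the error in another. The examples need a multiplier outside the safeguarding box. They exhibit a mechanism compatible with the failures reported in [5], but do not diagnose those particular runs.

## 5 Conclusions

With evaluation errors of size $u$, the choice of stopping criterion changes the attainable accuracy. Under Assumption A, a randomized method reaches a scaled second-order condition, or certifies local infeasibility, at accuracy $O(u\sqrt\ell)$ and without a CQ. Its output is exact for a nearby problem. For the non-scaled criterion, the worst-case order is $\sqrt u$ in the setting of Theorem 5. In the setting of Theorem 6, the error bound condition is exactly what restores the order $u$.

The guarantee is a backward one: it does not place the output near a local minimizer of the unperturbed problem. The method uses short steps, conservative constants and exact internal arithmetic, and we make no claim about its practical speed. We have not determined whether a deterministic method can match its accuracy with polynomially many evaluations, or whether the factor $\sqrt\ell$ can be removed.

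## References

[1] Andreani, R., Birgin, E.G., Martínez, J.M., Schuverdt, M.L.: On augmented Lagrangian methods with general lower-level constraints. SIAM Journal on Optimization **18**, 1286–1309 (2007)

[2] Andreani, R., Fazzio, N., Schuverdt, M.L., Secchin, L.D.: A sequential optimality condition related to the quasi-normality constraint qualification and its algorithmic consequences. SIAM Journal on Optimization **29**, 743–766 (2019)

[3] Andreani, R., Haeser, G., Prado, R.W., Secchin, L.D.: Primal-dual global convergence of an augmented Lagrangian method under the error bound condition. Optimization Online (2025, revised 2026)

[4] Andreani, R., Haeser, G., Schuverdt, M.L., Secchin, L.D.: A relaxed quasinormality condition and the boundedness of dual augmented Lagrangian sequences. Optimization Online (2024)

[5] Andreani, R., Haeser, G., Schuverdt, M.L., Secchin, L.D., Silva, P.J.S.: On scaled stopping criteria for a safeguarded augmented Lagrangian method with theoretical guarantees. Mathematical Programming Computation **14**, 121–146 (2022)

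[6] Arjevani, Y., Carmon, Y., Duchi, J.C., Foster, D.J., Sekhari, A., Sridharan, K.: Second-order information in non-convex stochastic optimization: power and limitations. In: Conference on Learning Theory (2020)

[7] Berahas, A.S., Shi, J., Zhou, B.: Optimistic noise-aware sequential quadratic programming for equality constrained optimization with rank-deficient Jacobians. arXiv:2503.06702 (2025)

[8] Birgin, E.G., Gardenghi, J.L., Martínez, J.M., Santos, S.A., Toint, Ph.L.: Evaluation complexity for nonlinear constrained optimization using unscaled KKT conditions and high-order models. SIAM Journal on Optimization **26**, 951–967 (2016)

[9] Birgin, E.G., Haeser, G., Martínez, J.M.: Safeguarded augmented Lagrangian algorithms with scaled stopping criterion for the subproblems. Optimization Online (2023)

[10] Cao, L., Berahas, A.S., Scheinberg, K.: First- and second-order high probability complexity bounds for trust-region methods with noisy oracles. Mathematical Programming **207**, 55–106 (2024)

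[11] Cartis, C., Gould, N.I.M., Toint, Ph.L.: On the complexity of finding first-order critical points in constrained nonlinear optimization. Mathematical Programming **144**, 93–106 (2014)

[12] Curtis, F.E., Dezfulian, S., Wächter, A.: An interior-point algorithm for continuous nonlinearly constrained optimization with noisy function and derivative evaluations. arXiv:2502.11302 (2025)

[13] Gratton, S., Mouffe, M., Toint, Ph.L.: Stopping rules and backward error analysis for bound-constrained optimization. Numerische Mathematik **119**, 163–187 (2011)

[14] Hager, W.W., Zhang, H.: A new conjugate gradient method with guaranteed descent and an efficient line search. SIAM Journal on Optimization **16**, 170–192 (2005)

[15] Higham, N.J.: Accuracy and Stability of Numerical Algorithms, 2nd edn. SIAM (2002)

[16] Hoeffding, W.: Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association **58**, 13–30 (1963)

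[17] Huard, P.: Resolution of mathematical programming with nonlinear constraints by the method of centres. In: Abadie, J. (ed.) Nonlinear Programming. North-Holland (1967)

[18] Li, S., Wright, S.J.: A randomized algorithm for nonconvex minimization with inexact evaluations and complexity guarantees. arXiv:2310.18841 (2023)

[19] Minchenko, L., Tarakanov, A.: On error bounds for quasinormal programs. Journal of Optimization Theory and Applications **148**, 571–579 (2011)

[20] Nocedal, J., Wright, S.J.: Numerical Optimization, 2nd edn. Springer (2006)

[21] Oztoprak, F., Byrd, R.: A noise tolerant SQP algorithm for inequality constrained optimization. arXiv:2604.14368 (2026)

[22] Oztoprak, F., Byrd, R., Nocedal, J.: Constrained optimization in the presence of noise. arXiv:2110.04355 (2021)

[23] Peters, B., Niculae, V., Martins, A.F.T.: Sparse sequence-to-sequence models. In: Annual Meeting of the Association for Computational Linguistics (2019)

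[24] Sun, S., Nocedal, J.: A trust-region algorithm for noisy equality constrained optimization. arXiv:2411.02665 (2024)

[25] van der Vorst, H.A., Ye, Q.: Residual replacement strategies for Krylov subspace iterative methods for the convergence of true residuals. SIAM Journal on Scientific Computing **22**, 835–852 (2000)
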